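\documentclass[1p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\val}{\mathtt{val}}
\newcommand{\opt}{\mathtt{opt}_{\Gamma}\Sigma^M_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Exp}{Example}
\newtheorem{Rem}{Remark}

\begin{document}
\begin{frontmatter}

\title{Quotas, Energy-Lattices and the Limit Laws\\
of Random Mean Payoff Games of Out-Degree Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal positional strategies of a Mean Payoff Game (MPG) with a single value split into
classes indexed by extremal Small Energy-Progress Measures (SEPMs). We ask what the sizes of these
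classes count. The size of the class of $f$ is the number of ways to prescribe a quota of
compatible arcs at each vertex of Player~0 so that the least SEPM becomes $f$. At a vertex of
out-degree two a quota is just an owner, and this lets us solve a random model of two-player games.

Give each of $n$ vertices two arcs, with independent uniform heads and i.i.d.\ bounded weights of
mean $0$ and variance $s^2>0$. Assign each vertex to Player~0 independently with probability
$(1+q)/2$, where $0\le q\le 1$. We determine the limit law of the value of a vertex in every regime
of $q$. For $q=O(n^{-1/2})$ the value has order $n^{-1/4}$. For $n^{-1/2}\ll q\ll1$, the value
divided by $s\sqrt{2q}$ has the limiting distribution function
\[ F(x)=\frac{x+\sqrt{x^2-1}}{x+\sqrt{x^2+1}}\quad(x\ge1),\qquad F(x)=0\quad(x<1). \]
For constant $q>0$ the law is given by an explicit series. The global structure changes at
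$q\asymp n^{-1/2}$. Below this scale, the fraction of vertices won by Player~0 converges in law to
$\mathrm{Beta}(\frac14,\frac14)$. Above it, with high probability all but $o(n)$ vertices share
one positive value.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sect:intro}
In a \emph{Mean Payoff Game} (MPG) $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$, two players push a
token forever along the arcs of a finite weighted digraph. Player~$i$ picks the next arc whenever
the token is in $V_i$. Player~0 tries to make the long-run average weight large, and Player~1
tries to make it small. Every vertex $v$ has a \emph{value} $\val^\Gamma(v)$, and both players
have optimal positional strategies~\cite{EM79}. The sets of vertices of equal value form the
\emph{ergodic partition} of $\Gamma$.

Most work on MPGs concerns the computation of these objects. The pseudo-polynomial algorithm of
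Zwick and Paterson~\cite{ZP96} was improved by Brim et al.~\cite{Brim11}, who used Small
Energy-Progress Measures (SEPMs) of reweighted Energy Games, and then by Comin and
Rizzi~\cite{CR16}. Strongly polynomial bounds appeared in 2026; see~\cite{Comin26} and the work of
OpenAI discussed there.

Comin and Rizzi also described the set $\opt$ of \emph{all} optimal positional strategies of
Player~0 (see also~\cite{Comin15}). On each ergodic class, they group strategies by the vector of
initial credits that they require. The vectors that occur are the \emph{extremal} SEPMs, and they
make up the \emph{Energy-Lattice} $\mathcal X^*_\Gamma$. The classes of this decomposition have
different sizes, and it is natural to ask what those sizes count.

The answer bears on a second question. Algorithms for MPGs are commonly tested on random arenas,
as in~\cite{CR16}. What do the values and the ergodic partition of a random arena look like? One
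would expect this to be hard, since the value is a max-min over exponentially many overlapping
cycles. We show that for out-degree two it can be answered exactly.

\paragraph*{Contribution} There are three results.

\begin{itemize}
\item \emph{A Count of the Energy-Lattice Decomposition.}
\end{itemize}
A SEPM needs one compatible arc at a vertex of Player~0, and needs all arcs to be compatible at a
vertex of Player~1. More generally, one may demand $k(v)$ compatible arcs at $v$; we call $k(v)$ a
\emph{quota}. Theorem~\ref{thm:quota} shows that, on any weighted digraph, running through all
quotas and running through all choices of one arc per vertex give the same least SEPMs, with the
same multiplicities. The same holds for value vectors. Hence the class of an extremal SEPM $f$ has
as many strategies as there are quotas on $V_0$ with least SEPM $f$. It also follows that the
values secured by a uniformly random positional strategy are positively correlated.

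\begin{itemize}
\item \emph{The Limit Law of the Value in Random MPGs of Out-Degree Two.}
\end{itemize}
Let every vertex have two arcs with uniformly random heads. Let the weights be i.i.d.\ and bounded,
with mean $0$ and variance $s^2>0$. Give each vertex to Player~0 with probability $(1+q)/2$. At
out-degree two the possible quotas are exactly the two owners, so Theorem~\ref{thm:quota} replaces
a fairly chosen owner by a fairly chosen arc. This removes Player~1 altogether. The value vector
has the same law as in a \emph{one-player} random digraph of mean out-degree $1+q$.

We then find the limit law of the value in each regime of $q$ (Theorems~\ref{thm:window}
and~\ref{thm:value}). For $n^{-1/2}\ll q\ll 1$ the value is of order $s\sqrt{2q}$, but it does not
concentrate. Its rescaled law is the algebraic function $F$ of the abstract, whatever the weight
distribution, and it has an atom of mass $\sqrt2-1$.

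\begin{itemize}
\item \emph{A Phase Transition in the Ergodic Partition.}
\end{itemize}
In the same model, if $q\ll n^{-1/2}$, the fraction of vertices won by Player~0 converges in law
to $\mathrm{Beta}(\frac14,\frac14)$. If the weights also have no atoms, the relative sizes of the
ergodic classes converge to the Poisson--Dirichlet law $\mathrm{PD}(\frac12)$
(Theorem~\ref{thm:fair}). If $q\gg n^{-1/2}$, a single class, won by Player~0, takes almost all
vertices (Theorem~\ref{thm:giant}). Table~\ref{tab:regimes} collects these statements.

\begin{table}[htb]
\centering\small
\caption{Random MPGs of out-degree two with ownership bias $q$.}\label{tab:regimes}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|llll|}
\hline
Bias & Scale of the value & Limit law & Ergodic partition\\
\hline
$q\sqrt n\to0$ & $s\,n^{-1/4}$ & $Y_0$, a Gaussian mixture & $\mathrm{PD}(\frac12)$, if no atoms\\
$q\sqrt n\to b\in(0,\infty)$ & $s\,n^{-1/4}$ & $Y_b$, Definition~\ref{def:Yb} & not treated\\
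$n^{-1/2}\ll q\ll1$ & $s\sqrt{2q}$ & $F$, equation~\eqref{eq:F} & one giant class\\
$q\to q_0>0$ & $1$ & equation~\eqref{eq:series} & one giant class\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:quota} has a short proof and several relatives. The closest is Maat's theorem
that winning strategies form a lopsided set~\cite{Maat25}, extended to all out-degrees by Chepoi
and Maat~\cite{CM26}. For out-degree two, our formula for the \emph{total} number of optimal
strategies also follows from the cardinality identity for lopsided sets. Matching a choice with
its rank is the idea behind the outmap and refined-index bijections of unique sink
orientations~\cite{SW01,GMR08}. Theorem~\ref{thm:quota} can be read as a version of these for
least fixed points, with ties and infinite levels allowed. For plain reachability it reduces to
the equinumerosity of arborescences and $G$-parking functions~\cite{PS04}, and to the live-edge
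description of linear threshold models~\cite{KKT03}. Games in which arcs can be blocked go back to
Karzanov and Lebedev~\cite{KL93}. Optimal play is also known to imitate random play in random-turn
selection games~\cite{PSSW07}.

To our knowledge, no limit law for the value of a two-player MPG on a sparse random arena was
known. Random weights have been used to bound running times~\cite{ABG14,LS24}, and random payoffs
have been studied on infinite digraphs~\cite{Attia24}. For random owners on a fixed graph,
computing the winning probability is \#P-complete~\cite{Bahmani26}. Combes and
Touati~\cite{CT20} solve random parity games of large degree. They single out degree two as the
case their method does not reach, and they leave biased ownership aside. For one player, Mathieu
and Wilson~\cite{MW13} found the limit law of the minimum cycle mean in a complete graph with
exponential weights. Their law also has a jump, and we follow them in counting short cycles by a
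Poisson approximation.

\paragraph*{Organization}
Section~\ref{sect:prelim} fixes the notation. Section~\ref{sect:quota} proves the counting
theorem, and Section~\ref{sect:oneplayer} uses it to pass from two players to one.
Sections~\ref{sect:small} and~\ref{sect:large} treat $q=O(n^{-1/2})$ and $q\gg n^{-1/2}$.
Section~\ref{sect:conclusion} lists what remains open.

\section{Notation and Preliminaries}\label{sect:prelim}
Digraphs $G=(V,E,w)$ are finite and have real arc weights. Loops and parallel arcs are allowed.
Every vertex $u$ has out-degree $d(u)\ge1$. A \emph{cycle} is a simple directed cycle, regarded as
a set of arcs, and its \emph{mean} is its weight divided by its length. We write
$[n]=\{1,\dots,n\}$. Functions on $V$ are compared pointwise.

\subsection{Mean Payoff Games and their Energy-Lattices}
Fix a threshold $\lambda\in\R$. An arc $e$ from $u$ to $v$ is \emph{compatible} with
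$f:V\to[0,\infty]$ if
\[ f(u)\ge f(v)-w(e)+\lambda . \]
This always holds when $f(u)=\infty$. We use the following observation repeatedly:
\begin{equation}\label{eq:mono}
\text{if $g\le f$ and $g(u)=f(u)$, arcs out of $u$ compatible with $f$ are compatible with $g$.}
\end{equation}
For a digraph $H$, let $\pi^*_{H,\lambda}(v)$ be the supremum of $\sum_e(\lambda-w(e))$ over the
finite walks from $v$ in $H$, including the empty walk. This is the least function with which all
arcs of $H$ are compatible. It is finite at $v$ if and only if every cycle reachable from $v$ in
$H$ has mean at least $\lambda$.

A positional strategy $\sigma\in\Sigma^M_0$ of Player~0 selects one arc out of each vertex of
$V_0$. Deleting the other arcs out of $V_0$ gives a digraph $G_\sigma$. The payoff
$\val^\sigma(v)$ secured by $\sigma$ is the least mean of a cycle reachable from $v$ in
$G_\sigma$, and $\val^\Gamma(v)=\max_\sigma\val^\sigma(v)$~\cite{EM79,Brim11}. The set $\opt$
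consists of the $\sigma$ with $\val^\sigma=\val^\Gamma$. The \emph{winning region} of Player~0 is
$\W_0=\{v:\val^\Gamma(v)\ge0\}$.

The game is \emph{$\nu$-valued} if all its values equal $\nu$. In that case $\sigma$ is optimal if
and only if $\pi^*_{G_\sigma,\nu}$ is finite everywhere. Following~\cite{CR16}, put
\[
\mathcal X^*_\Gamma=\{\pi^*_{G_\sigma,\nu}:\sigma\in\opt\},\qquad
\Delta(f)=\{\sigma\in\Sigma^M_0:\pi^*_{G_\sigma,\nu}=f\}.
\]
Then $\opt$ is the disjoint union of the classes $\Delta(f)$ over $f\in\mathcal X^*_\Gamma$.

\subsection{Quota Games}
\begin{Def}
A \emph{quota game} is a pair $Q=(G,k)$, where $k(u)\in[d(u)]$ for each $u\in V$. A \emph{SEPM} of
$Q$ at threshold $\lambda$ is a function $f:V\to[0,\infty]$ such that every $u$ has at least
$k(u)$ outgoing arcs compatible with $f$. A subgraph $H$ is \emph{admissible} if it keeps exactly
$k(u)$ arcs out of every $u$. The \emph{value} $\val^Q(v)$ is the maximum, over admissible $H$, of
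the least mean of a cycle reachable from $v$ in $H$.
\end{Def}
Thus Player~0 offers $k(u)$ arcs at $u$, and Player~1 picks among them. An MPG is the quota game
with $k=1$ on $V_0$ and $k=d$ on $V_1$.

By~\eqref{eq:mono}, the minimum of two SEPMs is a SEPM. Each $\pi^*_{H,\lambda}$ with $H$
admissible is a SEPM, and every SEPM dominates one of them. So there is a \emph{least} SEPM,
namely $f^*_{Q,\lambda}=\min_H\pi^*_{H,\lambda}$, and
\begin{equation}\label{eq:threshold}
\val^Q(v)\ge\lambda\iff f^*_{Q,\lambda}(v)<\infty .
\end{equation}
Raising a quota shrinks the set of SEPMs. Hence $f^*_{Q,\lambda}$ is non-decreasing in $k$, and
$\val^Q$ is non-increasing in $k$.

We neither cap the levels nor clear denominators. For an MPG with integer weights and rational
$\lambda$, our $f^*_{\Gamma,\lambda}$ is the least SEPM of the reweighted Energy Game
$\Gamma^{w-\lambda}$ of~\cite{Brim11,CR16}, up to scaling and with $\infty$ in place of $\top$.

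\subsection{Random Games}
Fix a probability law $\mu$ on $\R$ with bounded support, mean $0$ and variance $s^2>0$. It does
not depend on $n$, and it may be supported on the integers.
\begin{Def}
For $q\in[0,1]$, the random MPG $\Gamma(n,q)$ has vertex set $[n]$. Each vertex has two outgoing
arcs, and each arc has a uniform head in $[n]$ and a weight of law $\mu$. Each vertex belongs to
Player~0 with probability $(1+q)/2$. All these choices are independent.
\end{Def}
A non-zero mean only shifts all values. A bias towards Player~1 is handled by exchanging the
players and negating the weights. The bias $q$ may depend on $n$, and we write $m=1+q$. Limits are
taken as $n\to\infty$. The symbol $\Rightarrow$ denotes convergence in law, and ``w.h.p.'' means
with probability tending to $1$.

Let $S_\ell$ be a sum of $\ell$ independent weights, and let
$\varphi(\theta)=\ln\EE e^{\theta S_1}$. We use Chernoff's bound
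$\PP(S_\ell\ge\ell x)\le e^{\ell(\varphi(\theta)-\theta x)}$ for $\theta\ge0$, and the following
two results.
\begin{Prop}[Cram\'er; see~\cite{DZ98}]\label{prop:cramer}
For $x\ge0$, we have
$\ell^{-1}\ln\PP(S_\ell\ge\ell x)\to\inf_{\theta\ge0}(\varphi(\theta)-\theta x)$ as
$\ell\to\infty$.
\end{Prop}
\begin{Prop}[Aldous~\cite{Aldous85}]\label{prop:aldous}
The ranked component sizes of a uniformly random map $[n]\to[n]$, divided by $n$, converge in law
to $\mathrm{PD}(\frac12)$. In particular, by the Ewens sampling formula, the number of components
met by $r$ independent uniform vertices converges in law to a sum of independent Bernoulli
variables with means $1/(2i+1)$, for $0\le i<r$.
\end{Prop}

\section{Counting the Energy-Lattice Decomposition by Quotas}\label{sect:quota}
This section is deterministic, and out-degrees are arbitrary. To \emph{select} an arc $e$ out of
$u$ is to delete the other arcs out of $u$ and set $k(u)=1$. We first compare quotas and
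selections at one vertex.

\begin{Lem}\label{lem:one}
Let $Q$ be a quota game, and let $e_1,\dots,e_d$ be the arcs out of a vertex $u$. Let $Q_i$ arise
from $Q$ by selecting $e_i$, and let $Q^{j}$ arise by setting $k(u)=j$.
\begin{enumerate}
\item For each $\lambda$, the list $(f^*_{Q^j,\lambda})_{j\in[d]}$ is a permutation of
$(f^*_{Q_i,\lambda})_{i\in[d]}$.
\item The list $(\val^{Q^j})_{j\in[d]}$ is a permutation of $(\val^{Q_i})_{i\in[d]}$.
\end{enumerate}
\end{Lem}
\begin{proof}[Proof of Item 1]
Let $\mathcal P$ be the set of functions $V\to[0,\infty]$ that meet the quota at every vertex
other than $u$. It is closed under minima and under adding a non-negative constant. The function
$f_i=f^*_{Q_i,\lambda}$ is the least member of $\mathcal P$ with which $e_i$ is compatible. We
claim that
\begin{equation}\label{eq:compare}
g\in\mathcal P\ \text{ and }\ g(u)\ge f_i(u)\quad\Longrightarrow\quad g\ge f_i .
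\end{equation}
Indeed, $\min(g,f_i)$ lies in $\mathcal P$ and agrees with $f_i$ at $u$. By~\eqref{eq:mono}, $e_i$
is compatible with it, so $\min(g,f_i)\ge f_i$.

Number the arcs so that $f_1(u)\le\dots\le f_d(u)$. By~\eqref{eq:compare},
$f_1\le\dots\le f_d$. Suppose that $i\le j$ and $f_j(u)<\infty$, and put $c=f_j(u)-f_i(u)$.
Applying~\eqref{eq:compare} to $g=f_i+c$ and $f_j$ gives
\begin{equation}\label{eq:sandwich}
f_i\le f_j\le f_i+c .
\end{equation}
The arc $e_i$ is compatible with $f_i+c$, and hence with $f_j$ by~\eqref{eq:mono}. If instead
$f_j(u)=\infty$, all arcs out of $u$ are compatible with $f_j$. In both cases $f_j$ is a SEPM of
$Q^j$.

Conversely, a SEPM $g$ of $Q^j$ has $j$ compatible arcs at $u$. One of them is some $e_i$ with
$i\ge j$, so $g\ge f_i\ge f_j$. Therefore $f^*_{Q^j,\lambda}=f_j$.
\end{proof}
\begin{proof}[Proof of Item 2]
Let $A_i(\lambda)=\{v:\val^{Q_i}(v)\ge\lambda\}$. By~\eqref{eq:threshold}, this is the set on
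which $f^*_{Q_i,\lambda}$ is finite. Suppose that $\val^{Q_i}(u)\ge\val^{Q_j}(u)$. For each
$\lambda$ there are three cases.
\begin{itemize}
\item If $u$ lies in both $A_i(\lambda)$ and $A_j(\lambda)$, the two sets are equal
by~\eqref{eq:sandwich}.
\item If $u$ lies in neither, the two least SEPMs are equal by~\eqref{eq:compare}.
\item If $u$ lies in $A_i(\lambda)$ only, then $A_i(\lambda)\supseteq A_j(\lambda)$
by~\eqref{eq:compare}.
\end{itemize}
Now number the arcs by non-increasing $\val^{Q_i}(u)$. Then
$A_1(\lambda)\supseteq\dots\supseteq A_d(\lambda)$ for all $\lambda$ at once. By the proof of
Item~1, $f^*_{Q^j,\lambda}$ is finite exactly on the $j$-th largest of these sets, which is
$A_j(\lambda)$. By~\eqref{eq:threshold}, $\val^{Q^j}=\val^{Q_j}$.
\end{proof}

\begin{Thm}\label{thm:quota}
Let $Q$ be a quota game and let $U\subseteq V$. Consider two families of $\prod_{u\in U}d(u)$
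games. The first is obtained from $Q$ by resetting the quotas on $U$ in all possible ways. The
second is obtained by selecting one arc out of each vertex of $U$ in all possible ways.

The two families have the same multiset of value vectors. For each $\lambda$, they also have the
same multiset of least SEPMs at threshold $\lambda$.
\end{Thm}
\begin{proof}
Write $U=\{u_1,\dots,u_r\}$. Let $\mathcal G_i$ be the family obtained by choosing an arc at each
of $u_1,\dots,u_i$ and a quota at each of $u_{i+1},\dots,u_r$. Group the members of
$\mathcal G_{i-1}$, and those of $\mathcal G_i$, by the choices made on $U\setminus\{u_i\}$. By
Lemma~\ref{lem:one}, corresponding groups give the same multisets. Hence so do $\mathcal G_0$ and
$\mathcal G_r$.
\end{proof}

For an MPG $\Gamma$ and $k\in\prod_{u\in V_0}[d(u)]$, let $\Gamma^k$ be the quota game with quota
$k$ on $V_0$ and quota $d$ on $V_1$.

\begin{Cor}\label{cor:count}
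Let $\Gamma$ be an MPG.
\begin{enumerate}
\item $|\opt|$ is the number of $k$ with $\val^{\Gamma^k}=\val^\Gamma$. These $k$ form a
downward-closed set.
\item If $\Gamma$ is $\nu$-valued, then $\mathcal X^*_\Gamma$ consists of those
$f^*_{\Gamma^k,\nu}$ that are finite everywhere, and
$|\Delta(f)|=|\{k:f^*_{\Gamma^k,\nu}=f\}|$.
\item Let $\sigma$ be uniform in $\Sigma^M_0$. Any two non-decreasing real functions of the vector
$\val^\sigma$ have non-negative covariance. The same holds for the vector
$\pi^*_{G_\sigma,\lambda}$, for each $\lambda$.
\end{enumerate}
\end{Cor}
\begin{proof}
Apply Theorem~\ref{thm:quota} with $U=V_0$. Selecting the arcs of $\sigma$ gives a game with value
vector $\val^\sigma$ and least SEPM $\pi^*_{G_\sigma,\lambda}$. Together with monotonicity in $k$,
this proves Items~1 and~2. For Item~3, each of the two vectors has the law of a monotone function
of a uniform $k$. The coordinates of $k$ are independent, so Harris's inequality~\cite{Harris60}
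applies.
\end{proof}

\begin{Exp}
In the running example of~\cite{CR16}, Player~0 has a choice at only one vertex. Its four arcs
require credits $0,0,3,7$. The quotas $1,2,3,4$ produce these four levels in turn. This gives
three extremal SEPMs, with classes of sizes $2,1,1$.
\end{Exp}

\section{Values from a One-Player Random Digraph}\label{sect:oneplayer}
Let $D=D(n,q)$ be the random digraph on $[n]$ in which each vertex has two outgoing arcs with
probability $q$, and one otherwise. Heads are uniform, weights have law $\mu$, and all choices are
independent. Give every vertex quota $1$. Then $\val^D(v)$ is the largest mean of a cycle
reachable from $v$.

\begin{Prop}\label{prop:cancel}
For every $n$ and $q\in[0,1]$, the value vectors of $\Gamma(n,q)$ and $D(n,q)$ have the same law.
So do their least SEPMs at any fixed threshold.
\end{Prop}
\begin{proof}
Generate the owners in two stages. First give each vertex to Player~0 with probability $q$. Let
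$U$ be the set of remaining vertices, and toss a fair coin for the owner of each of them. As
out-degrees equal two, the second stage chooses uniform quotas on $U$.

Condition on the weighted digraph and on $U$. By Theorem~\ref{thm:quota}, the laws in question do
not change if each vertex of $U$ instead keeps one of its two arcs, chosen uniformly. The
resulting game is distributed as $D(n,q)$.
\end{proof}

From now on we work in $D$. We expose the set $R$ of vertices reachable from vertex~$1$ by a
standard \emph{exploration} (compare~\cite{Karp90,Penrose16}). Keep a stack of pending arcs, whose
heads are still hidden. Initially vertex~$1$ is discovered and its arcs are on the stack. Step $t$
pops an arc and reveals its head $h_t$.
\begin{itemize}
\item If $h_t$ is new, the step is \emph{fresh}. The vertex $h_t$ is discovered and its $1+B_t$
arcs are pushed. A fresh step with $B_t=1$ is a \emph{branching}.
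\item Otherwise the step is a \emph{collision}.
\end{itemize}
The exploration stops after step $\tau$, when the stack is empty. The $h_t$ are uniform in $[n]$,
the $B_t$ are Bernoulli variables of mean $q$, and all are independent. We regard them as defined
for all $t\ge1$.

\section{Limit Laws for a Small Bias}\label{sect:small}
When $q=O(n^{-1/2})$, the exploration has a bounded number of branchings and collisions, in
probability. The next definition describes its limit.

\begin{Def}\label{def:Yb}
Let $b\ge0$. Take a Poisson process of points $\beta>0$ with rate $b$. Independently, take a
Poisson process of points $(a,c)$ with unit intensity on $\{0<a<c\}$. Let $T$ be the first time
$t$ at which the points with $c\le t$ outnumber the points $\beta\le t$. It is finite almost
surely. Match each $c<T$, in increasing order, with the latest unmatched $\beta<c$.

Cut the oriented interval $[0,T]$ at the times $c$. Glue the end of the piece that finishes at $c$
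to the corresponding point $a$. For $c<T$, glue the start of the piece that begins at $c$ to the
matched point $\beta$. The result is a finite digraph whose arcs are intervals. Weight each
interval by the increment over it of an independent standard Brownian motion. Define $Y_b$ as the
largest ratio of weight to length over the cycles of this digraph.
\end{Def}

For $b=0$ there is one cycle, of length $\Lambda=T-a$, and $(a,T)$ has density $e^{-T^2/2}$ on
$\{0<a<T\}$. Hence $Y_0$ has the law of $\xi/\sqrt\Lambda$, where $\xi$ is standard normal and
$\Lambda$ is independent of $\xi$, with density $z\mapsto\int_z^\infty e^{-t^2/2}\,dt$ on
$(0,\infty)$.

\begin{Thm}\label{thm:window}
If $q\sqrt n\to b\in[0,\infty)$, then $n^{1/4}\,\val^{\Gamma(n,q)}(1)/s\Rightarrow Y_b$.
\end{Thm}
\begin{proof}
The \emph{record} of the exploration lists its branching times $\beta_1<\dots<\beta_j$, its
collision times $c_1<\dots<c_{j+1}=\tau$, and the times $a_i$ at which the vertices $h_{c_i}$ were
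discovered. (Time $0$ counts as a branching if vertex~$1$ has two arcs.) The record has $3j+2$
coordinates. The exploration discovers $\tau-j$ vertices, of which $j$ have two arcs. So each
feasible record has probability
\[ q^j(1-q)^{\tau-2j}\,n^{-(j+1)}\prod_{i=1}^{\tau-j-1}\Big(1-\frac in\Big). \]

Fix a configuration of points of Definition~\ref{def:Yb} up to time $T$, with $j$ points $\beta$
and with all coordinates distinct. Multiply the coordinates by $\sqrt n$ and round down. For large
$n$ this gives a feasible record. Its probability, multiplied by $n^{(3j+2)/2}$, tends to
$b^je^{-bT-T^2/2}$. This is the density of the Poisson configuration stopped at $T$, and it has
total mass $1$. By Scheff\'e's lemma, the record divided by $\sqrt n$ converges in law to that
configuration.

After a fresh step, the next arc leaves the vertex just discovered. After a collision, it leaves
the latest branching vertex that still has a pending arc. Thus, when the coordinates are distinct,
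the subgraph on $R$ is a subdivision of the digraph built from the record by the gluing rule of
Definition~\ref{def:Yb}. The shape of that digraph depends only on the order of the coordinates.

The weights are independent of the record. By the central limit theorem, the weights of the
subdivided arcs, divided by $sn^{1/4}$, converge jointly with the record. Given the limiting
configuration, they are independent centred Gaussians whose variances are the arc lengths. The
largest cycle mean is a continuous function of these finitely many weights and positive lengths.
Proposition~\ref{prop:cancel} completes the proof.
\end{proof}

\begin{Thm}\label{thm:fair}
Consider $\Gamma(n,q)$ with $q\sqrt n\to0$.
\begin{enumerate}
\item $|\W_0|/n\Rightarrow\mathrm{Beta}(\frac14,\frac14)$.
\item Suppose that $\mu$ has no atoms. The ranked sizes of the ergodic classes, divided by $n$,
converge in law to $\mathrm{PD}(\frac12)$. For $q=0$ and every $n$, the ergodic partition has
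exactly the law of the partition of a uniformly random map into components.
\end{enumerate}
\end{Thm}
\begin{proof}
The relative entropy of the owner vector at bias $q$, with respect to bias $0$, is at most $nq^2$.
By Pinsker's inequality the two laws have total variation distance $o(1)$. So we may assume $q=0$.
Then $D$ is a uniformly random map, and $\val^D(v)$ is the mean of the unique cycle in the
component of $v$. If $\mu$ has no atoms, different components almost surely have different means.
Item~2 follows from Propositions~\ref{prop:aldous} and~\ref{prop:cancel}.

For Item~1, $\EE(|\W_0|/n)^r$ is the probability that $r$ independent uniform vertices all have
non-negative value in $D$. Given the map and these vertices, this probability is a product with
one factor $\PP(S_\ell\ge0)$ for each component met, where $\ell$ is the length of its cycle. By
the proof of Theorem~\ref{thm:window}, these lengths tend to infinity in probability. So each
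factor tends to $\frac12$. By Proposition~\ref{prop:aldous},
\[
\EE\Big(\frac{|\W_0|}n\Big)^r\longrightarrow\prod_{i=0}^{r-1}\Big(1-\frac1{2(2i+1)}\Big)
=\prod_{i=0}^{r-1}\frac{i+1/4}{i+1/2}.
\]
These are the moments of $\mathrm{Beta}(\frac14,\frac14)$.
\end{proof}

\begin{Rem}
Let $q=0$. If $\mu$ has no atoms, classical facts on random maps~\cite{Kruskal54,Katz55} show that
the game has $\frac12\ln n+O(1)$ distinct values on average, and that it has a single value with
probability asymptotic to $\sqrt{\pi/(2n)}$. If the weights are integers, the denominator of the
value of a given vertex is $O(\sqrt n)$ in probability. The worst-case search of~\cite{CR16} must
allow denominators up to $n$.
\end{Rem}

\section{Limit Laws for a Large Bias}\label{sect:large}
Throughout this section $q\sqrt n\to\infty$. Let $y=y(q)$ be the positive root of
$m(1-e^{-y})=y$. From the elementary bounds
$1+y/2\le y/(1-e^{-y})\le\min(1+y,e^{y/2})$ and the expansion at $y=0$, we get
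\begin{equation}\label{eq:y}
q\le y\le2q,\qquad m\le e^{y/2},\qquad\text{and}\qquad y\sim2q\ \text{ as }q\to0 .
\end{equation}
The cycles that matter have length of order $1/q$. We show that the reachable ones obey a Poisson
law, and then read off the value.

\subsection{Exploration with Planted Cycles}
Fix $M>0$ and an integer $r\ge0$. Let $\mathbf C=(C_1,\dots,C_r)$ be disjoint cyclic sequences of
distinct vertices, avoiding vertex~$1$, with lengths $\ell_i\le M/q$. Let $K$ be the set of their
vertices, so that $|K|=O(1/q)=o(\sqrt n)$. All estimates below are uniform in $\mathbf C$.

Define $D^{\mathbf C}$ like $D$, except at the vertices of $K$. Each of them gets a \emph{planted}
arc to its successor on its sequence. With probability $2q/m$ it also gets one \emph{free} arc
with a uniform head. All weights remain i.i.d. The number $Z$ of free arcs satisfies
$\EE Z\le2q|K|=O(1)$.

In $D$, the expected number of arcs from $u$ to a given vertex is $m/n$. Of this amount, $2q/n$
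comes from the case in which $u$ has a second arc. Different vertices are independent, so the
following holds for any property $\mathcal A$ of a weighted digraph with $r$ marked cycles:
\begin{equation}\label{eq:palm}
\EE\,\#\{\text{$r$-tuples of cycles of $D$ along $\mathbf C$ with }\mathcal A\}
=\Big(\frac mn\Big)^{|K|}\,\PP(\text{the planted cycles of $D^{\mathbf C}$ have }\mathcal A).
\end{equation}

Explore $D^{\mathbf C}$ as before, with one change. When some $h_t$ first lies on $C_i$, all of
$C_i$ is discovered and its free arcs are pushed. Thus $C_i$ is reachable from vertex~$1$ if and
only if it contains some $h_t$ with $t\le\tau$.

\begin{Lem}\label{lem:explore}
In $D^{\mathbf C}$, we have $\tau/(yn)\to1$ in probability. Moreover,
$|R|\ge n(1-e^{-3y/4})$ w.h.p.
\end{Lem}
\begin{proof}
For every $t\ge1$, call step $t$ fresh if $h_t\notin K\cup\{1,h_1,\dots,h_{t-1}\}$. Among the
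first $t$ steps, let $N_t$ count those that are not fresh, and let $X_t$ count the fresh steps $i$
with $B_i=1$. For $t\le\tau$, the number of pending arcs after step $t$ lies between
\begin{equation}\label{eq:pending}
1+X_t-N_t\qquad\text{and}\qquad 2+X_t-N_t+Z .
\end{equation}

\emph{Early steps.} Let $t\le qn/8$. For large $n$ we have $|K|+1\le qn/8$. Given the past, step
$t$ then fails to be fresh with probability at most $q/4$, and it increases $X$ with probability
at least $3q/4$. Since $2\cdot\frac q4-\frac23\cdot\frac{3q}4=0$, the process $3^{N_t-X_t}$ is a
supermartingale in this range.

Choose $t_0$ with $qt_0\to\infty$ and $t_0=o(\sqrt n)$. Then
$\EE N_{t_0}\le t_0(t_0+|K|)/n\to0$, and $X_{t_0}\to\infty$ in probability. Apply the maximal
inequality for non-negative supermartingales from time $t_0$. It shows that w.h.p.\ $X_t\ge N_t$
for all $t\le qn/8$.

\emph{A law of large numbers.} Let $t\le2yn$, so that $t\le4qn$. The expected number of fresh
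steps is
\[ t-\EE N_t=(n-|K|-1)\big(1-(1-1/n)^t\big)=n(1-e^{-t/n})+O(1), \]
and $\EE X_t=q(t-\EE N_t)$. Hence $\EE(X_t-N_t)=n\,g(t/n)+O(1)$, where $g(z)=m(1-e^{-z})-z$.

Resampling one $h_i$ changes $N_t$ by at most $1$, and does so with probability at most
$2(t+|K|)/n$. The Efron--Stein inequality gives $\Var N_t\le t(t+|K|)/n=O(q^2n)$. Given the heads,
$X_t$ is binomial, so $\Var X_t\le qt+q^2\Var N_t=O(q^2n)$.

Both $X_t$ and $N_t$ are non-decreasing, and their means grow by $O(q)$ per step. Apply
Chebyshev's inequality on a grid of mesh $\gamma qn$, with $\gamma>0$ fixed and arbitrarily small.
As $q^2n\to\infty$, we get
\begin{equation}\label{eq:lln}
\frac1{q^2n}\max_{t\le2yn}\big(|X_t-\EE X_t|+|N_t-\EE N_t|\big)\to0\quad\text{in probability.}
\end{equation}

\emph{The stopping time.} We have $g(0)=g(y)=0$, and $g''\le-e^{-4}$ on $[0,2y]$. So on that
interval $g(z)=c(z)\,z(y-z)$ with $c(z)\ge e^{-4}/2$. Fix $\varepsilon\in(0,\frac12)$.
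By~\eqref{eq:y} and~\eqref{eq:lln}, w.h.p.\ $X_t>N_t$ whenever
$qn/8\le t\le(1-\varepsilon)yn$. Likewise, w.h.p.\ $2+X_t-N_t+Z<0$ at
$t=\lceil(1+\varepsilon)yn\rceil$. With~\eqref{eq:pending} and the bound for early steps, this
proves the first claim.

Finally, take $t=\lfloor7yn/8\rfloor$. W.h.p.\ $\tau\ge t$, and then $|R|\ge t-N_t$. The mean of
$t-N_t$ exceeds $n(1-e^{-3y/4})$ by $\Omega(qn)$. So~\eqref{eq:lln} gives the second claim.
\end{proof}

\subsection{A Poisson Law for Reachable Cycles}
The expected number of cycles of length $\ell$ in $D$ is at most $m^\ell/\ell$. The expected
number of cycles through vertex~$1$ of length at most $M/q$ is at most
\begin{equation}\label{eq:through1}
\sum_{\ell\le M/q}\frac{m^\ell}n\le\frac{Me^M}{qn}=o(1).
\end{equation}

\begin{Lem}\label{lem:poisson}
Fix $0<\delta<M$, and let $(x_n)$ be any real sequence. Let $J$ count the cycles of $D$ that are
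reachable from vertex~$1$, have mean greater than $x_n$, and have length $\ell$ with
$\delta\le q\ell\le M$. Then $\PP(J=0)=e^{-\kappa_n}+o(1)$, where
\[
\kappa_n=\sum_{\ell:\ \delta\le q\ell\le M}\frac{m^\ell(1-e^{-y\ell})}{\ell}\,
\PP(S_\ell>\ell x_n).
\]
\end{Lem}
\begin{proof}
Over this range of $\ell$ we have $\sum m^\ell/\ell\le Me^M/\delta$. In particular, $\kappa_n$ is
bounded. Call a cycle \emph{isolated} if it shares no vertex with another cycle of length at most
$M/q$. We estimate three events in $D^{\mathbf C}$.

\emph{Isolation.} Suppose that a planted cycle is not isolated. Then another cycle of length at
most $M/q$ leaves it by a free arc. Follow that cycle until it next meets $K$. This gives a path
of some length $i\le M/q$ that starts with a free arc, has distinct inner vertices outside $K$,
and ends in $K$. The expected number of such paths is at most
\[ \sum_{i\le M/q}\EE Z\cdot m^{i-1}\frac{|K|}n=O\Big(\frac1{q^2n}\Big)=o(1). \]

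\emph{Reachability.} Let $t=\lfloor zyn\rfloor$ with $0<z\le2$. For $I\subseteq[r]$, put
$\ell_I=\sum_{i\in I}\ell_i$. The probability that every $C_i$ contains one of $h_1,\dots,h_t$ is
\[
\sum_{I\subseteq[r]}(-1)^{|I|}\Big(1-\frac{\ell_I}n\Big)^t=\prod_{i=1}^r(1-e^{-zy\ell_i})+o(1),
\]
because $t|K|^2/n^2+|K|/n=O(1/(qn))$. As $y\ell_i\le2M$, the product is Lipschitz in $z$,
uniformly in $n$. By Lemma~\ref{lem:explore}, all planted cycles are therefore reachable with
probability $\prod_i(1-e^{-y\ell_i})+o(1)$.

\emph{Weights.} Independently of the two events above, all planted cycles have mean greater than
$x_n$ with probability $\prod_i\PP(S_{\ell_i}>\ell_ix_n)$.

Let $J'$ count those cycles counted by $J$ that are isolated and avoid vertex~$1$. Distinct such
cycles are vertex-disjoint. Since $|K|=o(\sqrt n)$, the number of tuples $\mathbf C$ with given
lengths is $(1+o(1))\,n^{|K|}/\prod_i\ell_i$. Summing~\eqref{eq:palm} over $\mathbf C$ gives, for
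each fixed $r$,
\[ \EE\,J'(J'-1)\cdots(J'-r+1)=\kappa_n^r+o(1). \]
The errors add up to $o(1)$ because $\sum m^\ell/\ell$ is bounded. The method of moments, applied
along subsequences on which $\kappa_n$ converges, yields $\PP(J'=0)=e^{-\kappa_n}+o(1)$. Finally,
$\EE(J-J')=o(1)$, by~\eqref{eq:through1} and the isolation estimate with $r=1$.
\end{proof}

\subsection{The Law of the Value}
\begin{Thm}\label{thm:value}
Let $\Gamma=\Gamma(n,q)$.
\begin{enumerate}
\item Suppose that $q\to0$ and $q\sqrt n\to\infty$. Then $\val^\Gamma(1)/(s\sqrt{2q})$ converges
in law. The limiting distribution function is $0$ for $x<1$, and
\begin{equation}\label{eq:F}
F(x)=\frac{x+\sqrt{x^2-1}}{x+\sqrt{x^2+1}}\qquad\text{for }x\ge1 .
\end{equation}
\item Suppose that $q\to q_0\in(0,1]$. Put $m_0=1+q_0$, $y_0=y(q_0)$ and
$\nu^*=\inf_{\theta>0}(\ln m_0+\varphi(\theta))/\theta$. Then $\nu^*>0$, and for every
$x\ne\nu^*$,
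\begin{equation}\label{eq:series}
\PP\big(\val^\Gamma(1)\le x\big)\longrightarrow
\exp\Big(-\sum_{\ell\ge1}\frac{m_0^\ell\,(1-e^{-y_0\ell})}{\ell}\,\PP(S_\ell>\ell x)\Big).
\end{equation}
The series converges for $x>\nu^*$. For $x<\nu^*$ it diverges, and the limit is $0$.
\end{enumerate}
\end{Thm}
By Proposition~\ref{prop:cancel}, we may replace $\Gamma$ by $D$. Call a cycle of length $\ell$
\emph{short} if $q\ell<\delta$, and \emph{long} if $q\ell>M$. With $J$ as in
Lemma~\ref{lem:poisson},
\begin{equation}\label{eq:errors}
\begin{split}
0\le\PP(J=0)-\PP\big(\val^D(1)\le x_n\big)\le{}&\PP(\text{some short cycle is reachable from }1)\\
&+\PP(\text{some long cycle has mean}>x_n).
\end{split}
\end{equation}

\begin{proof}[Proof of Item 1]
Put $x_n=xs\sqrt{2q}$, and let $\overline\Phi$ be the standard normal tail. Write $t=q\ell$.
Uniformly for $t\in[\delta,M]$, we have $m^\ell=e^t+o(1)$ and $e^{-y\ell}=e^{-2t}+o(1)$. The
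central limit theorem gives $\PP(S_\ell>\ell x_n)=\overline\Phi(x\sqrt{2t})+o(1)$, again
uniformly. Therefore
\[
\kappa_n\longrightarrow\int_\delta^M\frac{e^t-e^{-t}}t\;\overline\Phi(x\sqrt{2t})\,dt .
\]
If $x<1$, this integral tends to infinity with $M$. By Lemma~\ref{lem:poisson}
and~\eqref{eq:errors}, $\PP(\val^D(1)\le x_n)\to0$. Now let $x>1$. We bound the two errors
in~\eqref{eq:errors}.

\emph{Short cycles.} Explore $D$ itself, with nothing planted. Let $C$ be a cyclic sequence of
length $\ell$ that avoids vertex~$1$. Consider the event that the exploration reveals a head on
$C$ within its first $2yn$ steps. It has probability at most $2y\ell$. It depends only on the arcs
that leave vertices outside $C$, so it is independent of the number of cycles along $C$. Since
$\tau\le2yn$ w.h.p., and by~\eqref{eq:through1}, the first error is at most
\[ o(1)+\sum_{\ell<\delta/q}\frac{m^\ell}\ell\cdot2y\ell\le o(1)+4\delta e^\delta . \]

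\emph{Long cycles.} Take $\theta=x_n/s^2$. As $\varphi(\theta)=s^2\theta^2/2+O(\theta^3)$, for
large $n$ we have
\[ \ln m+\varphi(\theta)-\theta x_n\le(1-x^2+o(1))\,q\le-cq,\qquad\text{where }c=(x^2-1)/2 . \]
By Chernoff's bound, the second error is at most
$\sum_{\ell>M/q}e^{-cq\ell}/\ell\le1/(cM)$.

Letting $\delta\to0$ and $M\to\infty$, we obtain $\PP(\val^D(1)\le x_n)\to e^{-I(x)}$, where
\[ I(x)=\int_0^\infty\frac{e^t-e^{-t}}t\;\overline\Phi(x\sqrt{2t})\,dt . \]
Write $\overline\Phi(x\sqrt{2t})=\int_x^\infty\sqrt{t/\pi}\,e^{-z^2t}\,dz$ and exchange the
integrals. Since $\int_0^\infty e^{-\alpha t}(\pi t)^{-1/2}\,dt=\alpha^{-1/2}$ for $\alpha>0$,
\[
I(x)=\int_x^\infty\Big(\frac1{\sqrt{z^2-1}}-\frac1{\sqrt{z^2+1}}\Big)dz
=\ln\frac{x+\sqrt{x^2+1}}{x+\sqrt{x^2-1}} .
\]
This proves convergence at every $x\ne1$, and hence convergence in law.
\end{proof}

\begin{proof}[Proof of Item 2]
The function $\varphi(\theta)/\theta$ is positive and non-decreasing for $\theta>0$, and
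$(\ln m_0)/\theta\to\infty$ as $\theta\to0$. Hence $\nu^*>0$.

Take $x_n=x$ and $\delta<q_0$, and let $M$ not be an integer multiple of $q_0$. For large $n$
there are no short cycles. Also, $\kappa_n$ tends to the sum of the terms of the series
in~\eqref{eq:series} with $\ell\le M/q_0$.

Let $x>\nu^*$. Some $\theta>0$ satisfies $\ln m_0+\varphi(\theta)-\theta x<0$. So there is
$\rho<1$ such that $m^\ell\,\PP(S_\ell>\ell x)\le\rho^\ell$ for all $\ell$ and all large $n$. The
series therefore converges, and the second error in~\eqref{eq:errors} is at most
$\sum_{\ell>M/q}\rho^\ell$. Letting $M\to\infty$ proves~\eqref{eq:series}.

Let $x<\nu^*$, and choose $x'$ with $\max(x,0)<x'<\nu^*$. For every $\theta\ge0$,
\[ \ln m_0+\varphi(\theta)-\theta x'\ge\max\{\theta(\nu^*-x'),\ \ln m_0-\theta x'\}. \]
The right-hand side is bounded below by a positive constant. By Proposition~\ref{prop:cramer},
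$m_0^\ell\,\PP(S_\ell>\ell x)$ grows exponentially, so the series diverges. Letting $M\to\infty$
in the first inequality of~\eqref{eq:errors} gives the limit $0$.
\end{proof}

Every sequence of biases has a subsequence covered by Theorem~\ref{thm:window} or by
Theorem~\ref{thm:value}. So the list of regimes is complete.

\subsection{The Giant Ergodic Class}
\begin{Thm}\label{thm:giant}
Suppose that $q\sqrt n\to\infty$. The fraction of vertices in the largest ergodic class of
$\Gamma(n,q)$ tends to $1$ in probability, and w.h.p.\ the value of that class is positive.
\end{Thm}
\begin{proof}
Explore $D$ from vertex~$1$ and condition on the outcome. The arcs that leave vertices outside $R$
keep their original law. By Lemma~\ref{lem:explore} and~\eqref{eq:y}, w.h.p.
\[ \rho:=m\,(1-|R|/n)\le e^{-y/4}\le e^{-q/4}. \]

Suppose that some cycle is reachable from vertex~$2$ but not from vertex~$1$. No arc leaves $R$,
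so this cycle and every path leading to it avoid $R$. Hence there is a simple path
$2=v_1,\dots,v_j$ outside $R$, followed by an arc from $v_j$ to some $v_i$. The conditional
expectation of the number of such configurations is at most
\[
\sum_{j\ge1}j\,(n-|R|)^{j-1}\Big(\frac mn\Big)^j=\frac m{n(1-\rho)^2}
=O\Big(\frac1{q^2n}\Big)=o(1).
\]
By symmetry, w.h.p.\ vertices $1$ and $2$ reach the same cycles, and so have the same value.

By Proposition~\ref{prop:cancel}, vertices $1$ and $2$ of $\Gamma(n,q)$ also have the same value
w.h.p. The vertices are exchangeable, so the expected fraction of vertices in the class of
vertex~$1$ tends to $1$. Its value is positive w.h.p.\ by Theorem~\ref{thm:value}, applied along
subsequences on which $q$ converges.
\end{proof}

\section{Conclusion}\label{sect:conclusion}
The classes of the Energy-Lattice decomposition are counted by quotas of compatible arcs. At
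out-degree two quotas are owners, so a game with random owners has the same law of values as a
random one-player game. This gave the limit law of the value in every regime of the ownership
bias, and a phase transition of the ergodic partition at bias $n^{-1/2}$.

Two problems are left open. For $0<b<\infty$, we describe the limit $Y_b$ by a construction and
have no closed formula for it; we have also not determined the ergodic partition in that window.
For out-degree three or more, Theorem~\ref{thm:quota} still holds, but the two owners realise only
the two extreme quotas. Our reduction to one player then does not apply. In particular, it does
not cover the dense arenas used in the experiments of~\cite{CR16}.

\end{document}
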